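# THE PRICE OF LIMITED SWITCHING IN FEASIBILITY DETERMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study feasibility determination for $r$ simulated systems with normal outputs and known variances, when each system may be visited at most $v$ times. A procedure is judged by its error decay rate as the budget grows, divided by the rate of the best static allocation, in the worst case over the means. We prove two results. (i) The best ratio is $1/r$ with one visit. As $r\to\infty$, it is asymptotic to $1/\ln r$ with two visits and to $1/(2\ln^{(v-1)}r)$ with $v\ge3$ visits, where $\ln^{(j)}$ is the $j$-fold logarithm. (ii) For every fixed ratio in $(0,1)$, $\ln^*r+O(1)$ visits per system are necessary and sufficient. The impossibility bounds cover all adaptive procedures, and explicit algorithms match them.

## 1 BACKGROUND

Feasibility determination asks which of $r$ simulated systems have a mean above a given threshold. Working in the large deviations framework of Glynn and Juneja (2004), Szechtman and Yücesan (2008) found the static allocation under which the expected number of errors decays fastest. That allocation depends on unknown quantities, so they proposed to learn it by an algorithm that draws a system at random before every replication.

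Such an algorithm keeps moving between systems, and each move requires the simulator to save one model and load another. We ask how far the switching can be reduced. A *visit* is a maximal run of consecutive replications from one system, and we determine how much of the optimal static rate can be guaranteed with $v$ visits per system.

Hong and Nelson (2005) designed selection procedures with few switches, and Healey, Andradóttir, and Kim (2015) did so under stochastic constraints. These papers give indifference-zone guarantees rather than decay rates for a fixed budget.

With unrestricted switching, our problem is known as the thresholding bandit. Locatelli, Gutzeit, and Carpentier (2016) showed that a constant fraction of the static rate can be guaranteed, and Ouhamma et al. (2021) raised the fraction to $1/4$. Our worst-case ratio is the criterion of Komiyama, Tsuchiya, and Honda (2022) and Degenne (2023). Convergence of the sampling fractions to the optimal ones does not by itself give a decay rate (Wu and Zhou 2018, Li and Wan 2026). We therefore use only the static result of Szechtman and Yücesan, and we bound error probabilities directly.

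The closest lower bounds concern batched procedures, which fix all the sample sizes of a stage before it begins (Tao, Zhang, and Zhou 2019, Karpov and Zhang 2020, Tuynman and Degenne 2025). They do not cover our procedures, which may end a visit after any replication and choose the next system from all the data. Agarwal et al. (2017) found iterated logarithms in batched selection with a known gap, where they come from controlling many error probabilities at once. That cost disappears when the budget tends to infinity. Here the loss comes from not knowing the total difficulty of the systems when one of them must be left for good. We know of no earlier sharp bound on the decay rate under a limit on visits.

Section 2 states the results and proves the impossibility bounds. Section 3 gives the algorithms, Section 4 evaluates one guarantee numerically, and Section 5 closes with open questions.

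## 2 OPTIMAL ASYMPTOTIC EFFICIENCY

System $i$ is feasible if its mean $\mu_i$ lies in $[\gamma,\infty)$. We make two assumptions.

**A1.** No mean equals $\gamma$.

**A2.** All replicates are independent, and those of system $i$ are normal with a known positive variance.

After centering and scaling, we take $\gamma=0$ and unit variances. Call $h_i=\mu_i^{-2}$ the *difficulty* of system $i$, and put $H=H(\mu)=\sum_i h_i$. The best static allocation has decay rate $1/(2H)$ (Szechtman and Yücesan 2008, Proposition 2 and Example 1).

A *procedure* is given a budget $n$, takes at most $n$ replicates one at a time, and then classifies every system. It may be adaptive and randomized. We measure *time* as the number of replicates divided by $n$. If $g_n(\mu)$ is the expected number of incorrect determinations, the *efficiency* of the procedure is

$$\inf_{\mu}\;2H(\mu)\,\liminf_{n\to\infty}\Big(-\frac1n\ln g_n(\mu)\Big).$$

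Let $\rho_v(r)$ be the supremum of the efficiencies of procedures that, almost surely, visit each of the $r$ systems at most $v$ times. The order of the visits is unrestricted.

Write $L_0=r$ and $L_j=\ln L_{j-1}=\ln^{(j)}r$, as long as this is defined. Let $\ln^*r$ be the first $j$ with $L_j\le1$. Put $c_2=1$ and $c_v=2$ for $v\ge3$.

**Theorem 1** *Under A1 and A2, $\rho_1(r)=1/r$. For every $\eta>0$ there is $L^*$ such that, whenever $v\ge2$ and $\ln^{(v-1)}r\ge L^*$,*

$$\frac{1-\eta}{c_v\ln^{(v-1)}r}\le\rho_v(r)\le\frac{1+\eta}{c_v\ln^{(v-1)}r}.$$

**Theorem 2** *Under A1 and A2, for every $\rho\in(0,1)$ there is a constant $C(\rho)$ such that, for all $r$, the least $v$ with $\rho_v(r)\ge\rho$ differs from $\ln^*r$ by at most $C(\rho)$. No procedure has efficiency above $1$.*

The impossibility bounds use a change of measure in which the means vary during the run, as in Komiyama, Tsuchiya, and Honda (2022). When the procedure asks for its $s$th replicate, from system $\alpha_s$, an *adversary* chooses a mean $\xi_s$ using the past and returns $X_s\sim N(\xi_s,1)$. At the end the adversary names a vector $\mu$ for which some determination is incorrect. Its *cost* is

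$$\frac1n\sum_s(\xi_s-\mu_{\alpha_s})^2 .$$

**Lemma 1** *Fix a procedure. Suppose that for every $n$ there is an adversary whose cost is almost surely at most $c/H(\mu)$, and whose means $\xi_s$ and vectors $\mu$ lie in finite sets that do not depend on $n$. Then the efficiency is at most $c$.*

**Proof:** Let $Q$ be the law of the run against the adversary, and let $\mathcal F$ be the finite set of vectors. For fixed $\mu\in\mathcal F$,

$$\ln\frac{dP_\mu}{dQ}=-\frac12\sum_s(\xi_s-\mu_{\alpha_s})^2-\sum_s(\xi_s-\mu_{\alpha_s})(X_s-\xi_s).$$

Under $Q$ the last sum is a stopped martingale with variance $O(n)$. For large $n$, with probability at least $1/2$, it is at most $n^{2/3}$ for all $\mu\in\mathcal F$. Some $\mu$ is named on a part of this event that has probability at least $1/(2|\mathcal F|)$. For that $\mu$,

$$g_n(\mu)\ge\frac1{2|\mathcal F|}\exp\Big(-\frac{nc}{2H(\mu)}-n^{2/3}\Big).$$

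One vector serves for infinitely many $n$, which proves the claim. $\otimes$

Our adversaries wait for certain systems to be visited. If the procedure stops first, we append visits of length zero until the construction is complete. Such visits cost nothing.

**Proposition 1** *Every procedure has efficiency at most $1$, and $\rho_1(r)=1/r$.*

**Proof:** Let $M$ be large. For the first statement, use mean $0$ for system 1 and mean $M$ for the others. Name $(\pm1,M,\dots,M)$, with the sign opposite to the answer. The cost is at most $1$, and $H\to1$ as $M\to\infty$.

With one visit, give mean $M^{-2i}$ to the $i$th system visited, until some visit lasts at most $1/r$. This must happen, say at the $i$th visit. Give mean $1$ to all later systems. Name the means used, except that the $i$th is replaced by $\pm M^{1-2i}$, with the sign opposite to the answer. The cost times $H$ is at most $(1+1/M)^2(1+r/M^2)/r$, so $\rho_1(r)\le1/r$. Equal allocation needs one visit and has rate $\min_i\mu_i^2/(2r)\ge1/(2rH)$. $\otimes$

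The next adversary first finds a set of systems that have used $v-1$ visits but received little time. It then makes their last visits expensive.

**Proposition 2** *As $L_{v-1}\to\infty$, uniformly in $v\ge2$, we have $\rho_v(r)\le(1+o(1))/(c_vL_{v-1})$.*

**Proof:** The proof has four parts. Fix $\delta\in(0,1)$. Implied constants, and the meaning of "large", depend only on $\delta$.

*Parameters.* If $v=2$, let $m=\lfloor\sqrt r\rfloor$. If $v\ge3$, let $m$ be the largest integer with $16m\ln m\le L_{v-2}$. In both cases $m$ is large and $2\ln m\sim c_vL_{v-1}$. Set $m_{v-1}=m$ and $k_{v-1}=k=4\lfloor m/(\ln m)^3\rfloor$. For $j=v-2,\dots,0$, set

$$k_j=m_{j+1}k_{j+1},\qquad m_j=k_j^{4m_{j+1}}.$$

We check that $k_0\le r$. Since $k_j\le m_j$ for every $j$, we have $k_j\le m_{j+1}^2$ and

$$\ln(m_j^2)\le16m_{j+1}\ln m_{j+1}\le m_{j+1}^2 .$$

For $v\ge3$, the first inequality gives $m_{v-2}^2\le L_{v-3}$. Downward induction then gives $m_j^2\le L_{j-1}$ for $1\le j\le v-2$. Hence $k_0\le m_1^2\le r$, and this also holds for $v=2$.

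*Phases $1,\dots,v-1$.* Each system has a *label*, initially $1$. While its label is $d$, its replicates have mean $d^{-1/2}$. Labels change only between visits. Let $A_0$ be any set of $k_0$ systems.

In phase $j$, the members of $A_{j-1}$ are placed in blocks of size $k_j$, one block at a time.

- When a block opens, its *value* is set to the current sum of all $r$ labels.
- A member of $A_{j-1}$ joins the open block at the start of its first visit in this phase. Its label becomes the value of the block.
- The block closes at the end of the visit in which its $k_j$th member joins.
- If its members have received total time at most $1/m_j$ since they joined, the phase ends. We call this block $A_j$ and its value $d_j$. Otherwise a new block opens.

There are enough systems for $m_j$ blocks, and the total time is at most $1$, so the phase does end. Labels never decrease in these phases.

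At the end of phase $j$, the labels outside $A_j$ sum to at most $d_j$, so all labels sum to at most $(k_j+1)d_j$. Each block of phase $j+1$ multiplies the sum by at most $k_{j+1}+1\le k_j$. Therefore

$$k_jd_j\le d_{j+1}\le k_j^{m_{j+1}+1}d_j\qquad(1\le j\le v-2).\tag{1}$$

*The last phase.* Write $A=A_{v-1}$ and $d=d_{v-1}$. Every member of $A$ has had at least $v-1$ visits, so it receives no replicates after its next one. We use some of these next visits as *tests*. Each test has a label $a$, which the system carries during the visit, and a number $G$.

(a) The first $k/2$ members of $A$ to be visited are tested. The $l$th has $a=d$ and $G=(l+\delta^{-3})d$.

(b) Fewer than $k/4$ members of $A$ received more than $4/(km)$ time in phase $v-1$. After the tests in (a), choose $q=\lfloor\delta^{-3}\ln k\rfloor\le k/4$ untested members that received at most this much. They are tested at their next visits. The $l$th of them to be visited has $G=2kd(1+\delta^3)^{l-1}$ and $a=\delta^3G$.

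At every test, $d\le a\le\delta^3G$, and the labels of the other systems sum to at most $G$. In (b), this holds because the earlier tests of type (b) contribute exactly $G-2kd$. Also, $G\le kd$ in (a) and $G\le2k^2d$ in (b).

The sum of $a/G$ over all the planned tests is

$$\Lambda=\sum_{l=1}^{k/2}\frac1{l+\delta^{-3}}+q\delta^3=2\ln k+O(1).$$

The total time is at most $1$, so some test lasts at most $a/(G\Lambda)$. The adversary stops testing after the first such *short* test. From now on, $a$ and $G$ refer to that test.

If the short test is of type (a), the untested members of $A$ are relabelled $\delta G/k$. They have not been sampled since phase $v-1$. No other label changes again.

The named vector $\mu$ gives every system the mean that corresponds to its final label, with one exception. The system of the short test gets mean $\pm(\delta G)^{-1/2}$, with the sign opposite to the answer. Hence

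$$H(\mu)\le(1+2\delta)G.\tag{2}$$

*The cost.* A replicate can contribute only if it belongs to the short test, or if it was taken from a member of $A_j$ during phase $j$, for some $1\le j\le v-1$.

Since $(\delta G)^{-1/2}\le\delta a^{-1/2}$, the short test costs at most $(1+\delta)^2/(G\Lambda)$.

Next consider phase $v-1$. If the short test is of type (a), all the means involved have square at most $k/(\delta G)$, and the time is at most $1/m$. The cost is then at most $4k/(\delta mG)$. If it is of type (b), at most $q$ systems contribute. Each has time at most $4/(km)$ and squared discrepancy at most $4/d$, so the cost is at most $16q/(kmd)\le32qk/(mG)$. In both cases the cost is $O((\ln m)^{-2})/G$.

Finally, let $1\le j\le v-2$. We have $G\le m^2d_{v-1}$. If $G\le m_{j+1}^2d_{j+1}$, then (1) gives

$$G\le k_j^{m_{j+1}+3}d_j\le\sqrt{m_j}\,d_j.$$

By downward induction this holds for every such $j$. Every member of $A_j$ has difficulty at least $d_j$ under $\mu$, because the only label reduction is to $\delta G/k\ge d/k\ge d_{v-2}$. Phase $j$ therefore costs at most $4/(m_jd_j)\le4/(\sqrt{m_j}\,G)$. Since $m_j\ge4m_{j+1}$, these costs sum to at most $4/(\sqrt m\,G)$.

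Only finitely many labels and vectors can occur, and the possibilities do not depend on $n$. Lemma 1 and (2) give

$$\rho_v(r)\le(1+2\delta)\Big(\frac{(1+\delta)^2}{\Lambda}+O\big((\ln m)^{-2}\big)\Big).$$

Here $\Lambda\sim2\ln m\sim c_vL_{v-1}$, and $\delta$ is arbitrary. $\otimes$

## 3 ALGORITHMS WITH FEW VISITS

Our algorithms work in *passes*, each of which visits every system at most once. The early passes only gather information about $H$. A procedure that runs out of budget stops and answers arbitrarily. Sampling for time $t$ means taking $\lceil tn\rceil$ replicates. We take $n$ large with all other parameters fixed, and we ignore the null event that a sample mean is zero.

All the analysis takes place on one event. Give each system its own stream of replicates. For an interval $I\subseteq\{1,\dots,2n\}$, let $\bar X_{i,I}$ be the mean of those replicates of system $i$. Define $e_i\ge0$ and $D$ by

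$$e_i^2=\max_{I,I'}\Big\{\frac{|I|}n(\bar X_{i,I}-\mu_i)^2+\frac{|I'|}n(\bar X_{i,I'}-\mu_i)^2\Big\},\qquad D=\sum_ie_i^2,$$

where $I$ and $I'$ are disjoint intervals, possibly empty. Each algorithm below starts after at most $n$ replicates and takes at most $n$ from any one system. So whenever consecutive replicates of system $i$ occupy time $t$ and have mean $x$,

$$\sqrt t\,|x-\mu_i|\le e_i.\tag{3}$$

**Lemma 2** *Suppose that, for every $\mu$ and all large $n$, a procedure makes no error on the event $\{DH<\rho\}$. Then its efficiency is at least $\rho$.*

**Proof:** There are at most $(2n+1)^{4r}$ ways to choose the intervals for all systems. For each choice, $n$ times the resulting sum is chi-square with at most $2r$ degrees of freedom. Hence

$$g_n(\mu)\le r(2n+1)^{4r}P(\chi^2_{2r}\ge n\rho/H)=\exp\big(-n\rho/(2H)+o(n)\big).\qquad\otimes$$

Between passes we keep a *summary* $(W,K)$, consisting of a set $W$ of one or two systems and a number $K\ge0$. We say that it has *spread* $R\ge2$ if

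$$K\le H\le R\max\Big\{K,\max_{i\in W}h_i\Big\}.$$

Thus $H$ is within a factor $R$ of a known number or of the difficulty of one of two known systems.

The *warm-up pass* with parameter $w\le1/4$ samples every system for time $w/r$. It returns $(\{i_0\},0)$, where $i_0$ has the smallest absolute sample mean. Suppose that $DH\le1$. By (3), every sample mean is within $\sqrt{r/(wH)}$ of the true mean. Since $\min_i|\mu_i|\le\sqrt{r/H}$, we get $|\mu_{i_0}|\le3\sqrt{r/(wH)}$. The summary therefore has spread $9r/w$.

One more pass reduces a spread $R$ to about $(\ln R)^2$.

**Algorithm 1.** The inputs are $(W,K)$, $R$, and $w\le1/4$. Put $N=\lceil\log_2R\rceil$ and $\tau=w/N$.

1. Sample each $i\in W$ for time $w$, obtaining a mean $x_i$. Let $i_0$ minimize $|x_i|$ over $W$. Set $u=\max\{K,x_{i_0}^{-2}\}$ and $\lambda_l=2^{-l}/u$.
2. Visit the systems outside $W$ in any order. Divide this step into epochs $l=0,1,\dots$ of $\lceil\tau n\rceil$ replicates each; a visit may span several epochs. After each replicate in epoch $l$, leave the current system if $tx^2\ge\lambda_l$, where $t$ and $x$ are the length and mean of its current visit.
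3. Stop when all these systems have been left or $N$ epochs are complete. Let $\ell$ be the number of complete epochs. If $\ell=0$, return $(\{i_0\},K)$.
4. Let $s_i$ be the length of the visit to system $i$ at the last check in epoch $\ell-1$ that did not end that visit. Put $s_i=0$ if there was no such check. Let $i_1$ maximize $s_i$.
5. Set $K'=\max\{K,\tau/(8\lambda_{\ell-1})\}$ if $s_{i_1}\le\tau^2/16$, and $K'=K$ otherwise. Return $(\{i_0,i_1\},K')$.

**Proposition 3** *Algorithm 1 is one pass and takes time at most $3w+o(1)$. If $DH\le1$ and the input has spread $R$, then the output has spread $R'=400N^2/w^2$.*

**Proof:** The first statement is immediate. We begin the second by showing that the returned number is at most $H$. This needs proof only when $\ell\ge1$ and $s_{i_1}\le\tau^2/16$.

For $\ell\ge1$, put $S=\sum_is_i$. System $i$ supplies at most $ns_i+1$ replicates in epoch $\ell-1$, so $S\ge\tau-r/n\ge\tau/2$. By (3),

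$$\sqrt{s_i}\le\sqrt{h_i}\,\big(\sqrt{\lambda_{\ell-1}}+e_i\big).\tag{4}$$

Multiply by $\sqrt{s_i}$ and sum. The Cauchy–Schwarz inequality and $DH\le1$ give

$$S\le\sqrt{SH\lambda_{\ell-1}}+\sqrt{s_{i_1}}.$$

If $s_{i_1}\le\tau^2/16$, the last term is at most $S/2$. Then $H\lambda_{\ell-1}\ge S/4\ge\tau/8$, as required.

We turn to the upper bound on $H$, noting that $R'=400/\tau^2$. If $H\le R'h_{i_0}$, we are done. So assume that $|\mu_{i_0}|>y$, where $y=\sqrt{R'/H}$.

In step 1, each error $|x_i-\mu_i|$ is at most $(wH)^{-1/2}\le y/4$. Every $i\in W$ therefore has $|x_i|\ge3y/4$ and $|\mu_i|\ge y/2$, and so $|\mu_i|/2\le|x_i|\le2|\mu_i|$. It follows that

$$\sum_{i\notin W}h_i\ge H/2,\qquad H\le4Ru,\qquad u\le4\max\{K,h_{i_0}\}.\tag{5}$$

We claim that $\lambda_\ell H\le8$. If $\ell=N$, this follows from (5) and $2^N\ge R$. If $\ell<N$, every $i\notin W$ was left after a visit whose length $t_i$ and mean $x_i$ satisfy $t_ix_i^2\ge\lambda_\ell$. Were $\lambda_\ell H>8$, we would have $e_i\le\sqrt{\lambda_\ell}/2$, and (3) would give $h_i\le4t_i/\lambda_\ell$. Summing would give $H/2\le4/\lambda_\ell$, a contradiction.

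Three cases remain.

- If $\ell=0$, then $H\le8u\le32\max\{K,h_{i_0}\}$.
- If $\ell\ge1$ and $s_{i_1}\le\tau^2/16$, then $H\le16/\lambda_{\ell-1}\le128K'/\tau$.
- Otherwise, (4) and $\lambda_{\ell-1}\le16/H$ give $\tau^2/16<s_{i_1}\le25h_{i_1}/H$.

In each case the output has spread $400/\tau^2$. $\otimes$

**Corollary 1** *Let $J\ge1$ and $L_J\ge15$. There are $J$ passes, of total time at most $6/L_J$, whose final summary on the event $\{DH\le1\}$ has spread $R_J$, where*

$$R_1=9L_0L_1,\qquad R_J=10^4L_{J-1}^2L_J^2\quad(J\ge2).$$

*Moreover, $R_J\le L_{J-1}^3$.*

**Proof:** Run the warm-up pass and then Algorithm 1 repeatedly, with $w=1/L_j$ in pass $j$. Since $e^x\ge10^4x^2$ for $x\ge15$, we have $R_j\le L_{j-1}^3$ for $j\le J$. Hence $\lceil\log_2R_j\rceil\le5L_j$, and Proposition 3 turns spread $R_j$ into spread $R_{j+1}$. The time bound follows from $\sum_{j=1}^J1/L_j<2/L_J$. $\otimes$

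The last pass must classify each system before it has seen the later ones. Giving each system time proportional to its share of the difficulty seen so far costs a logarithm in total. This running-sum device is familiar from online sampling (Cohen, Musco, and Pachocki 2016). The boundary below is shaped so that estimation errors cost no further constant factor.

**Algorithm 2.** The inputs are $(W,K)$, $b\in(0,1/8]$, and $\varepsilon\in(0,1/2)$. Number the systems outside $W$ as $1,\dots,r'$.

1. Sample each $i\in W$ for time $4b$, obtaining a mean $x_i$. Set $u_1=\varepsilon\max\{K,\frac14\max_{i\in W}x_i^{-2}\}$.
2. For $i=1,\dots,r'$, sample system $i$ until the length $t$ and mean $x$ of the visit satisfy
$$tx^2\ge\frac b{u_i}\Big(1-\frac tb\Big)_+^2 .$$
Then set $\theta_i=(t-1/n)/b$ and $u_{i+1}=u_i/(1-\theta_i)$.
3. Classify every system by the sign of its mean in this pass.

A visit in step 2 ends at the latest when $t\ge b$, so $0\le\theta_i<1$.

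**Proposition 4** *Suppose that the input has spread $R$ and that $DH<(1-2\varepsilon)b$. Then Algorithm 2 makes no error and takes time at most $b\,(8+\ln(9R/\varepsilon^2))+r/n$.*

**Proof:** In step 1, (3) gives $|x_i-\mu_i|\le1/(2\sqrt H)\le|\mu_i|/2$. The systems in $W$ are therefore classified correctly, and

$$\varepsilon H/(9R)\le u_1\le\varepsilon H.$$

Put $H_i=u_1+\sum_{j<i}h_j$ and $D_i=\sum_{j<i}e_j^2$, so that $H_i\le(1+\varepsilon)H$. We first prove the invariant

$$\frac b{u_i}+D_i\ge\frac b{H_i}\qquad(1\le i\le r'+1).\tag{6}$$

The stopping condition for system $j$ failed at length $b\theta_j$, unless $\theta_j=0$. In either case, (3) gives

$$\sqrt{b\theta_j}\,|\mu_j|\le\sqrt{b(1-\theta_j)/u_{j+1}}+e_j .$$

Multiply by $\sqrt{\theta_j}$ and apply Cauchy–Schwarz with the unit vector $(\sqrt{1-\theta_j},\sqrt{\theta_j})$. This gives $b\theta_j^2\mu_j^2\le b\theta_j/u_{j+1}+e_j^2$. In terms of $\Delta_j=u_{j+1}-u_j=\theta_ju_{j+1}$, it reads

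$$\Delta_j^2/h_j\le\Delta_j+u_{j+1}^2e_j^2/b.$$

The $u_j$ are nondecreasing, so another application of Cauchy–Schwarz yields

$$u_i^2=\Big(u_1+\sum_{j<i}\Delta_j\Big)^2\le H_i\Big(u_1+\sum_{j<i}\frac{\Delta_j^2}{h_j}\Big)\le H_i\Big(u_i+\frac{u_i^2D_i}b\Big).$$

This is (6).

Suppose that system $i$ is misclassified after a visit of length $b\theta$, and put $f=(1-\theta)_+$. Its sample mean and $\mu_i$ have opposite signs, so (3) gives $e_i^2\ge f^2b/u_i+b\theta/h_i$. Using (6), $f\le1$, and $f+\sqrt\theta\ge1$, we obtain

$$D\ge D_i+e_i^2\ge b\Big(\frac{f^2}{H_i}+\frac\theta{h_i}\Big)\ge\frac{b(f+\sqrt\theta)^2}{H_{i+1}}\ge\frac b{(1+\varepsilon)H}.$$

This contradicts the assumption on $D$.

Finally, (6) gives $b/u_{r'+1}\ge(1-\varepsilon)b/H-D\ge\varepsilon b/H$. Hence

$$\sum_i\theta_i\le-\sum_i\ln(1-\theta_i)=\ln(u_{r'+1}/u_1)\le\ln(9R/\varepsilon^2),$$

and the time bound follows. $\otimes$

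**Proof of Theorem 1:** By Propositions 1 and 2, only the lower bound on $\rho_v(r)$ for $v\ge2$ remains. Write $L=L_{v-1}$ and assume that $L\ge15$. Apply Corollary 1 with $J=v-1$, and then run Algorithm 2 with

$$\varepsilon=\frac1L,\qquad b=\frac{1-7/L}{8+\ln(9R_{v-1}L^2)}.$$

This makes $v$ passes. On $\{DH<(1-2\varepsilon)b\}$ there is no error, and the total time is at most $1-1/L+r/n\le1$. Lemma 2 gives $\rho_v(r)\ge(1-2/L)b$. Since $\ln R_{v-1}=c_vL+O(\ln L)$ uniformly in $v$, the theorem follows. $\otimes$

For efficiency close to $1$, we replace Algorithm 2 by a bounded number of passes at rising levels. Let $t_i$ and $x_i$ be the time and mean of the replicates taken so far from system $i$ within Algorithm 3. Define

$$Z_i=|x_i|\sqrt{t_i/(1-t_i)},$$

with $Z_i=0$ when $t_i=0$. Without the factor $1-t_i$, this is the index suggested in the Remark of Szechtman and Yücesan (2008) and analyzed by Locatelli, Gutzeit, and Carpentier (2016). Boundaries that close in this way also arise in stochastic curtailment (Jennison and Turnbull 2000).

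**Algorithm 3.** The inputs are $(W,K)$, $R$, and $\varepsilon\in(0,1/10)$. Put $\beta=\varepsilon/(2\sqrt R)$, and read $K^{-1/2}$ as $\infty$ if $K=0$. A *batch* is $\lceil\varepsilon n\rceil$ replicates for a system in $W$, and one replicate for any other system.

1. Take one batch from each system in $W$, and set $\lambda=0$.
2. Set $\lambda_-=\lambda$ and $y=\min\{K^{-1/2},\min_{i\in W}Z_i\}$. Then set $\lambda=\max\{(1+\varepsilon)\lambda_-,\beta y\}$.
3. Make one pass, taking batches from each system for as long as $Z_i<\lambda$.
4. If $\lambda\ge K^{-1/2}$, stop. Otherwise return to step 2.

The algorithm also stops as soon as it has taken $\lfloor(1-\varepsilon)n\rfloor$ replicates. It classifies each system by the sign of $x_i$, and any unsampled system arbitrarily.

**Proposition 5** *The number of passes in Algorithm 3 is bounded in terms of $R$ and $\varepsilon$ alone. If the input has spread $R$ and $DH<1-10\varepsilon$, the algorithm makes no error.*

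**Proof:** Choose an integer $q$ with $(1+\varepsilon)^{q-1}\beta>1$. Suppose that $q$ consecutive passes are completed without sampling $W$. Then $y$ is constant during them, and afterwards $\min_{i\in W}Z_i\ge\lambda>y$. So $y=K^{-1/2}$ and the algorithm stops. At most $1/\varepsilon$ passes sample $W$, so there are $O(q/\varepsilon)$ passes.

For correctness we record two facts. The first is that always

$$\beta y\le\sqrt{\varepsilon/H}.\tag{7}$$

Indeed, either $K^{-1/2}\le\sqrt{R/H}$, or some $i\in W$ has $|\mu_i|\le\sqrt{R/H}$. In the latter case, (3) and $1-t_i\ge\varepsilon$ give $Z_i\le2\sqrt{R/(\varepsilon H)}$.

The second fact is that a misclassified system $i$ whose index reached $z>0$ at some point satisfies

$$e_i^2\ge(1-t_i)z^2+t_i\mu_i^2,\tag{8}$$

where $t_i$ is its final time. To see this, split its replicates at that point into parts with times $s$ and $t_i-s$ and means $x$ and $x'$. Since $\mu_i(sx+(t_i-s)x')\le0$,

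$$e_i^2\ge s(x-\mu_i)^2+(t_i-s)(x'-\mu_i)^2\ge sx^2+t_i\mu_i^2,$$

and $sx^2\ge(1-s)z^2\ge(1-t_i)z^2$.

If the algorithm stops in step 4, every index is at least $H^{-1/2}$. An error would then give $D\ge1/H$ by (8), which is excluded.

Suppose instead that it reaches its replicate limit during a pass at level $\lambda$. Let $s_j$ be the value of $t_j$ just before the last batch of system $j$, with $s_j=0$ if it had none. For large $n$, $\sum_js_j\ge1-4\varepsilon$. The index at time $s_j$ was at most $\lambda$, so $\sqrt{s_j}|\mu_j|\le\lambda\sqrt{1-s_j}+e_j$. Cauchy–Schwarz gives

$$s_j^2\mu_j^2\le s_j\lambda^2+e_j^2,\qquad(1-4\varepsilon)^2\le H\sum_js_j^2\mu_j^2.\tag{9}$$

If $\lambda=\beta y$, then (7) and (9) give $DH\ge(1-4\varepsilon)^2-\varepsilon$, which is excluded. Hence $\lambda=(1+\varepsilon)\lambda_-$, and every system reached level $\lambda_->0$ in the previous pass.

Suppose that system $i$ is misclassified. Use (8) with $z=\lambda_-$ for this system and (9) for the others. Since $s_i^2\le t_i$ and $\sum_{j\ne i}s_j\le1-t_i$,

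$$\sum_js_j^2\mu_j^2\le D+(1-t_i)(\lambda^2-\lambda_-^2)\le(1+\varepsilon)^2D.$$

The last step uses $(1-t_i)\lambda_-^2\le D$, again from (8). It follows that $DH\ge(1-4\varepsilon)^2/(1+\varepsilon)^2\ge1-10\varepsilon$, a contradiction. $\otimes$

**Proof of Theorem 2:** The last assertion is part of Proposition 1.

For necessity, take $L^*>2/\rho$ for which Theorem 1 holds with $\eta=1$. If $\rho_v(r)\ge\rho$, then $\rho_{v+1}(r)\ge\rho$, which rules out $L_v\ge L^*$. Hence $\ln^*r\le v+\ln^*L^*$.

For sufficiency, put $\varepsilon=(1-\rho)/10$. If $L_1\ge6/\varepsilon$, let $J\le\ln^*r$ be the largest index with $L_J\ge6/\varepsilon$. Corollary 1 gives, in $J$ passes and time at most $\varepsilon$, a spread of at most $L_{J-1}^3\le\exp(3e^{6/\varepsilon})$. If $L_1<6/\varepsilon$, the warm-up pass with $w=\varepsilon/2$ gives a spread of at most $18e^{6/\varepsilon}/\varepsilon$.

In both cases the spread is bounded in terms of $\varepsilon$. Algorithm 3 therefore adds a number of passes that is bounded in terms of $\rho$. By Proposition 5 and Lemma 2, the efficiency is at least $1-10\varepsilon=\rho$. $\otimes$

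## 4 NUMERICAL EXAMPLE

Proposition 4 gives explicit guarantees for every $r$. The figures below evaluate one of them and are not simulation estimates.

**Example 1** *Run the warm-up pass with $w=0.1$, which gives spread $90r$. Then run Algorithm 2 with $\varepsilon=0.05$ and $b=0.89/(21+\ln r)$. Since $8+\ln(324000\,r)<21+\ln r$, the total time is at most $0.99+o(1)$ on the event of Proposition 4. Lemma 2 gives*

$$\rho_2(r)\ge\frac{0.8}{21+\ln r}\qquad\text{for all }r.$$

*For $r=10^3$, a second visit raises the attainable efficiency from $0.001$ to more than $0.028$. For $r=10^6$, it raises it from $10^{-6}$ to more than $0.022$.*

## 5 CONCLUDING REMARKS

For normal systems with known variances, no fixed number of visits secures a fixed fraction of the optimal static rate for all $r$. The number needed nevertheless grows only like $\ln^*r$, and it does not depend on the budget. The factor $2$ that appears from the third visit on corresponds to the two kinds of test in Proposition 2. During the last visits, a procedure must allow both for many systems being easier than they looked and for a few being much harder.

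These results concern decay rates as $n\to\infty$ with $r$ fixed. The polynomial factor in Lemma 2 is large, and we make no claim about moderate budgets. Two questions remain open here: how $C(\rho)$ must grow as $\rho\to1$, and what replaces Theorem 1 for non-normal outputs or unknown variances.
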